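# Confounded Follow-ups Still Matter: Contextual Bandits with Endogenous Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with post-serving contexts (Wang et al., 2023), some reward features, such as watch time, are revealed only after an arm is played. The standard algorithm regresses the reward on these follow-ups, so it needs the reward noise to be unrelated to them. We ask what is lost if this assumption is dropped and only conditional means are modeled. The standard algorithm then has linear regret, but its guarantee can be recovered and improved. We give a polynomial-time algorithm whose regret is twice the total error of any follow-up forecaster, plus $\widetilde O(k\sqrt{KT})$. Here $k$ is the dimension spanned by the *mean* features; the ambient dimension does not appear. No instrument-strength condition is needed, and the noise needs only two moments. With general action menus, both terms are optimal up to logarithms. The main tool is a potential lemma for a nonsymmetric matrix, in which the learner's own optimistic parameter supplies the instrumental variable. When follow-ups cannot be forecast at all, the same lemma gives regret $\sqrt{2T\log|\Pi|}+\widetilde O(k\sqrt{KT})$ against any finite policy class $\Pi$.

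## 1 Introduction

A recommender learns much about a user only after serving an item. Wang et al. (2023) model this with a pre-serving context $x$, a post-serving context $z$ with mean $\phi^\star(x)$, and a reward $x^\top\theta_a^\star+z^\top\beta_a^\star+\eta$ for each of $K$ arms. Their algorithm, poLinUCB, forecasts $z$ to choose an arm and uses the realized $z$ to fit the reward. Its regret is $\widetilde O(T^{1-\alpha}d_u^\alpha+d_u\sqrt{KT})$, where $d_u$ is the dimension of $(x,z)$ and $\alpha$ measures how fast $\phi^\star$ can be learned.

The fit is valid when $\eta$ has mean zero given $z$. But a follow-up and a reward are two outcomes of one interaction, and they often share hidden causes. A tired user both leaves early and rates poorly. The follow-up may also be just a noisy measurement of what drives the reward. Wang et al. simulate this last case in their Appendix D.1, but their analysis of poLinUCB does not cover it. This leads to our question.

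*What does it cost if the follow-up is confounded with the reward?*

The classical remedy for confounding is an instrumental variable, and its accuracy depends on the strength of the instrument. Here the instrument would have to be a function of $x$. It may be arbitrarily weak, and $\beta_a^\star$ may not be identifiable at all. We show that neither difficulty affects the regret bound.

**Main Contributions.**

- We prove a *self-instrumented* potential lemma (Lemma 1). It replaces least squares, the self-normalized confidence bound and the elliptical potential lemma by one rank-one update. Its conclusion involves only the noise-free features.
- We obtain regret $2\sum_t e_t+\widetilde O(k\sqrt{KT})$ under arbitrary confounding, where $e_t$ is the forecast error and $k\le d_u$ (Theorem 1). Neither $e_t$ nor $k$ has to be known. We know of no earlier bound with $k$ in place of $d_u$, even without confounding.
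- With action menus, we show that both terms are necessary. The realized follow-ups are also necessary: without them, forecast errors can be amplified by about $\sqrt{d_u}$ (Propositions 1 and 2).
- We remove learnability of $\phi^\star$, which Wang et al. name as their main limitation. A policy class then costs only its full-information rate (Theorem 2).

## 2 Related Works

**Contexts revealed after the action.** Kirschner and Krause (2019) assume that the distribution of the hidden context is given. Wang et al. (2023) learn its mean, and Yan et al. (2025) impute missing features with a pretrained model. A regression on forecasts is a misspecified linear model. There the error can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020).

**Bandits with endogeneity.** Kallus (2018) treats arms as instruments. Zhang et al. (2022) and Della Vecchia and Basu (2023) run two-stage least squares online, under rank or relevance conditions on given instruments. Zhao et al. (2024) study pure exploration with a linear first stage. Much of this work targets causal effects, for which identification is essential. We target the reward actually collected, and we need neither identification nor a model of the first stage.

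**Moment conditions and determinant potentials.** Testing a parameter by correlating its residuals with instruments goes back to Anderson and Rubin (1949). In reinforcement learning, Jiang et al. (2017) and Du et al. (2021) refute an optimistic hypothesis by running its policy for a batch of episodes. Liu et al. (2025b) obtain $T^{2/3}$ regret with batched tests. Closest in spirit, Liu et al. (2025a) obtain $\sqrt T$ regret for linear $Q^\star/V^\star$ models. They solve saddle-point problems over distributions on hypotheses, and they pay for the log-size of the hypothesis class, which here is of order $Kd_u$. Tracking a volume under rank-one rescalings is familiar from the rescaled perceptron (Dunagan and Vempala, 2008). We use such a rescaling as an Anderson–Rubin statistic.

## 3 Linear Bandits with Confounded Post-Serving Contexts

**Basic setup.** There are $K$ arms and $T\ge K$ rounds. We write $u=(x,z)\in\mathbb R^{d_u}$, with $d_u=d_x+d_z$, and $w_a^\star=(\theta_a^\star,\beta_a^\star)$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

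### 3.1 Problem Settings and Assumptions

Round $t$ has three steps.

1. The environment reveals $x_t$, which may depend on the past.
2. The learner chooses $a_t\in[K]$.
3. The environment reveals the follow-up $z_t$ and the reward $r_t$.

Let $\mathcal F_t$ contain everything up to and including step 2. Put $\bar u_t=(x_t,\phi^\star(x_t))$.

**Assumption 1 (Mean model).** $\mathbb E[u_t\mid\mathcal F_t]=\bar u_t$ and $\mathbb E[r_t\mid\mathcal F_t]=\langle w^\star_{a_t},\bar u_t\rangle$.

**Assumption 2 (Scale).** $\|w_a^\star\|\le1$ for all $a$, and $\mathbb E[\|u_t\|^2+r_t^2\mid\mathcal F_t]\le1$ whatever is played.

The joint law of $(z_t,r_t)$ is otherwise arbitrary, and it may change with the arm and the history. The model is *unconfounded* if, in addition, $\mathbb E[r_t\mid\mathcal F_t,z_t]=\langle w^\star_{a_t},u_t\rangle$.

Wang et al. treat the unconfounded case with $\|u\|\le L_u$ and $R_\eta$-sub-Gaussian reward noise. Their model satisfies our assumptions after a rescaling, which multiplies our bounds by $O(L_u+R_\eta)$. We use their notion of regret,
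$$R_T=\sum_{t=1}^T\max_a\,\langle w_a^\star-w^\star_{a_t},\bar u_t\rangle .$$

A *forecaster* is any rule that outputs a vector $\hat z_t$ from the history and $x_t$. Its error is $e_t=\|\hat z_t-\phi^\star(x_t)\|$.

For vectors $h_1,\dots,h_n$, define
$$\kappa(h_1,\dots,h_n)=\inf_{\lambda>0}\Big\{\lambda+\log\det\Big(I+\frac1\lambda\sum_{t=1}^n h_th_t^\top\Big)\Big\}.$$
This is a form of the critical information gain of Du et al. (2021). Let $\mathcal U$ be the set of possible mean features $\bar u_t$. Let $\kappa_n$ be the supremum of $\kappa$ over sequences of at most $n$ elements of $\mathcal U$. If $\mathcal U$ spans $k$ dimensions, then $\lambda=1$ and the AM–GM inequality give
$$\kappa_n\le1+k\log(1+n/k).\tag{1}$$
Directions in which the follow-up is pure noise do not count toward $k$.

### 3.2 Warm-up: Why Not Use Regression?

The first natural attempt regresses $r_t$ on the realized $u_t$, as poLinUCB does.

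**Observation 1.** *Under Assumptions 1 and 2, poLinUCB with regularizer $\lambda$ can have expected regret $T/4-O(\lambda+\log T)$, even if it knows $\phi^\star$.*

To see this, let $x_t=0$ and let $z_t$ be a fair bit. Arm 1 pays $1-z_t$ and arm 2 pays $z_t/2$, so $\beta_1^\star=1$ and $\beta_2^\star=1/2$. Let $m_a$ count the pulls of arm $a$ with $z_t=1$. The two indices of poLinUCB are
$$\frac{\zeta_1}{2\sqrt{\lambda+m_1}}\qquad\text{and}\qquad\frac{m_2}{4(\lambda+m_2)}+\frac{\zeta_2}{2\sqrt{\lambda+m_2}},$$
where its confidence radii satisfy $4\lambda\le\zeta_a^2=O(\lambda+\log T)$. The second index is at least $1/4$. So the better arm is played only while $m_1\le4\zeta_1^2$, and every other round costs $1/4$.

The second attempt regresses $r_t$ on $(x_t,\hat z_t)$. This avoids the confounding, but the forecast errors now enter the fit. Wang et al. prove a rate of at best $T^{3/4}$ for this method. Proposition 2(c) shows that some loss is unavoidable when the learner works from forecasts alone.

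## 4 A Self-Instrumented Elliptical Potential Lemma

We first recall the classical statement (Abbasi-Yadkori et al., 2011, Lemma 11).

**Lemma (Elliptical potential).** *If $\|x_t\|\le1$ and $X_t=I+\sum_{s\le t}x_sx_s^\top$, then $\sum_{t\le T}\|x_t\|^2_{X_{t-1}^{-1}}\le2\log\det X_T$.*

In our version, $y_t$ is a noisy observation, and the true parameter $b$ has residual $\langle b,y_t\rangle$ with conditional mean zero. Before each observation, a candidate $b_t$ that has not yet been rejected is selected. The lemma bounds the total mean residual of the selected candidates.

**Lemma 1 (Self-instrumented potential).** *Fix $n\ge1$ and $\ell\ge1$. Put $\gamma=1/(16\sqrt{n\ell})$ and $\tau=\sqrt{n/\ell}$. Let $(\mathcal F_t)$ be a filtration, and suppose that for $t=1,\dots,n$:*

1. *$y_t\in\mathbb R^D$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[\|y_t\|^2\mid\mathcal F_t]\le1$. Write $\bar y_t=\mathbb E[y_t\mid\mathcal F_t]$ and $\tilde y_t=y_t\mathbf 1\{\|y_t\|\le\tau\}$.*
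2. *$b_t\in\mathbb R^D$ is $\mathcal F_t$-measurable, with $\|b_t\|\le1$ and $\|G_{t-1}b_t\|\le2$, where*
$$G_0=I,\qquad G_t=G_{t-1}\big(I+\gamma\,b_t\tilde y_t^\top\big).$$

*Then, with probability at least $1-7e^{-\ell}$, both of the following hold.*

*(a) For all $m\le n$, every $b$ with $\|b\|\le1$ that is orthogonal to $\bar y_1,\dots,\bar y_m$ satisfies $\|G_mb\|\le3/2$.*

*(b) $\displaystyle\sum_{t=1}^n\langle b_t,\bar y_t\rangle\le8\big(2+\kappa(\bar y_1,\dots,\bar y_n)\big)\sqrt{n\ell}.$*

Three remarks explain the statement.

1. Put $v_t=G_{t-1}b_t$. Then $G_mb=b+\gamma\sum_{t\le m}v_t\langle b,\tilde y_t\rangle$, which is an Anderson–Rubin statistic with instruments $v_t$. The instrument is the current value of the statistic at the selected candidate. It is valid because it is fixed before $y_t$ is drawn.

2. The generalized potential lemma of Wang et al. also ends in a noise-free determinant. It needs independent bounded noise with covariance at least $\sigma^2I$, and it pays a term of order $\sigma^{-4}$. The ambient dimension then returns through their confidence radius. Here the radius is 2 in every dimension.

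3. No valid confidence set built from the $y_t$ alone can have small total width. For example, let the $y_t$ be random signs. If they are pure noise, every $b\in[-1,1]$ is a true parameter. If they were fixed in advance, the data look the same, but $\sum_t\max_{|b|\le1}b\bar y_t=n$. This is why $G_t$ depends on the selections.

*Proof sketch.* Each update multiplies $\det G_t$ by $1+\gamma\langle b_t,\tilde y_t\rangle$. So $\log\det G_n$ is essentially $\gamma$ times the sum in (b). On the other hand,
$$G_n=I+\gamma\sum_tv_t(\tilde y_t-\bar y_t)^\top+\gamma\sum_tv_t\bar y_t^\top .$$
The instruments are bounded, so the middle term has Frobenius norm and trace at most $1/2$. The last term annihilates true parameters, which gives (a). It also factors through the noise-free data matrix, which bounds the determinant and gives (b). The full proof is in Appendix A.1.

## 5 No-Regret Learning with Confounded Post-Serving Contexts

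### 5.1 The Main Algorithm

**Confidence set construction.** Put
$$y_t=(u_t,-r_t),\qquad b(w)=(w,1)/\sqrt2 .$$
Then $\sqrt2\,\langle b(w),y_t\rangle$ is the amount by which $w$ overpredicts the reward. Each arm keeps a square matrix $G_a$ of size $d_u+1$. With its value at the start of round $t$, define
$$\mathcal C_{t,a}=\{w:\ \|w\|\le1,\ \|G_a\,b(w)\|\le2\}.$$

> **Algorithm 1: Self-instrumented UCB**
>
> Set $n=\lceil T/K\rceil$ and $\ell=\log(14K/\delta)$. Take $\gamma,\tau$ from Lemma 1. Set $G_a=I$ for all $a$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, obtain a forecast $\hat z_t$, and put $\hat u_t=(x_t,\hat z_t)$.
> 2. Choose $(a_t,w_t)$ to maximize $\langle w,\hat u_t\rangle$ over $a\in[K]$ and $w\in\mathcal C_{t,a}$.
> 3. Play $a_t$ and observe $z_t$ and $r_t$.
> 4. If $\|y_t\|\le\tau$, set $G_{a_t}\leftarrow G_{a_t}\big(I+\gamma\,b(w_t)\,y_t^\top\big)$.
> 5. If the number of pulls of $a_t$ is a multiple of $n$, reset $G_{a_t}\leftarrow I$.

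If a set ever becomes empty, the learner stops updating and plays arbitrarily. Step 2 consists of $K$ convex programs, each with two quadratic constraints. Step 4 takes $O(d_u^2)$ time.

### 5.2 Regret Analysis

The sets are valid however step 2 is carried out. We use this freedom in Section 6.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with any $\mathcal F_t$-measurable choice of $a_t$ and $w_t\in\mathcal C_{t,a_t}$. With probability at least $1-\delta$, we have $w_a^\star\in\mathcal C_{t,a}$ for all $t$ and $a$, and*
$$\sum_{t=1}^T\langle w_t-w^\star_{a_t},\bar u_t\rangle\le\Gamma,\qquad\text{where }\ \Gamma=64(1+\kappa_n)\sqrt{KT\log(14K/\delta)}.$$

**Theorem 1 (Regret of Algorithm 1).** *Under Assumptions 1 and 2, for every forecaster, with probability at least $1-\delta$,*
$$R_T\le2\sum_{t=1}^Te_t+\Gamma=2\sum_{t=1}^Te_t+\widetilde O\big(k\sqrt{KT}\big).$$

The first term is the usual bound for a learner that knows every $w_a^\star$ and acts on the forecasts. The second term pays for the unknown, confounded reward model. Weak instruments do no harm to this bound, since shrinking $\phi^\star$ toward zero can only decrease $\kappa_n$.

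After a union bound, the learnability assumption of Wang et al. gives $e_t\le C\|x_t\|_{X_{t-1}^{-1}}^{2\alpha}$ for all $t$, with $C=O(\log(T/\delta))$ and $\alpha\in(0,1/2]$.

**Corollary 1.** *Under that assumption, with probability at least $1-2\delta$,*
$$R_T=\widetilde O\big(T^{1-\alpha}d_x^\alpha+k\sqrt{KT}\big).$$

This contains the bound of their Theorem 1, and it holds under arbitrary confounding. The proofs are in Appendix A.2.

## 6 Generalizations

The proof of Lemma 2 uses only Assumptions 1 and 2, and not the particular form of $u_t$ or $\bar u_t$. It therefore applies in each setting below. The proofs are in Appendix A.3.

### 6.1 Generalization to Action Menus

Suppose that round $t$ offers a menu $D_t$ of pairs $(a,x)$. Playing $(a,x)$ produces a follow-up with mean $\phi_a^\star(x)$ and a reward with mean $\langle w_a^\star,(x,\phi^\star_a(x))\rangle$. Regret is measured against the best pair in each menu. This covers both the action-dependent contexts and the linear stochastic bandits of Wang et al.

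Like them, we now ask the forecaster for error bars: $\|\hat\phi_{t,a}(x)-\phi_a^\star(x)\|\le\varepsilon_t(a,x)$ on $D_t$. Step 2 maximizes
$$\langle w,(x,\hat\phi_{t,a}(x))\rangle+\varepsilon_t(a,x)$$
over $(a,x)\in D_t$ and $w\in\mathcal C_{t,a}$. We assume that maxima are attained.

**Proposition 1.** *With probability at least $1-\delta$, if the error bars are valid then $R_T\le2\sum_t\varepsilon_t(a_t,x_t)+\Gamma$.*

The next proposition collects matching lower bounds. They adapt standard constructions, and part (c) uses that of Du et al. (2020) and Lattimore et al. (2020).

**Proposition 2.** *For every learner, there are unconfounded instances with the following properties.*

*(a) If $T\ge Kk^2$: the forecasts are exact, and $\mathbb ER_T=\Omega(k\sqrt{KT})$.*

*(b) If $\varepsilon\le1/2$: we have $K=2$ and $k\le2$, all forecast errors equal $\varepsilon$, and $\mathbb ER_T\ge\varepsilon T$.*

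*(c) If the learner sees the forecasts and rewards but not the $z_t$: all forecast errors are at most $\sqrt{\log(2T)/d_z}$, and $\mathbb ER_T\ge T/4$.*

Thus, with menus, confounding changes the worst-case regret by at most logarithmic factors. In (c), take $d_z=\lceil T^{1/3}\rceil$. Forecasts alone then give linear regret, while Proposition 1 gives $\widetilde O(T^{5/6})$ even if the follow-ups are confounded.

### 6.2 Generalization to Unlearnable Follow-ups

Return to the basic setup, with no forecaster and no condition on $\phi^\star$. We compete with a finite class $\Pi$ of maps from contexts to arms.

Without confounding, one can feed upper confidence bounds, evaluated after the fact, to exponential weights. Sessa et al. (2019) do this in repeated games. Remark 3 in Section 4 shows that such bounds need not shrink here. We therefore let each policy commit to a parameter *before* the follow-up arrives.

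Keep a vector $q_a^\pi$, initially zero, for each policy $\pi$ and arm $a$. Put $\eta_1=\sqrt{K/T}$, $\eta_2=\sqrt{2\log|\Pi|/T}$ and $\delta=1/T$. Round $t$ proceeds as follows.

1. For each $\pi$, let $w_t^\pi$ be the Euclidean projection of $q^\pi_{\pi(x_t)}$ onto $\mathcal C_{t,\pi(x_t)}$.
2. Draw $\pi_t$ from $p_t(\pi)\propto\exp\big(\eta_2\sum_{s<t}\langle w_s^\pi,u_s\rangle\big)$.
3. Run steps 3–5 of Algorithm 1 with $a_t=\pi_t(x_t)$ and $w_t=w_t^{\pi_t}$.
4. For each $\pi$, set $q^\pi_{\pi(x_t)}\leftarrow w_t^\pi+\eta_1u_t$.

**Theorem 2.** *Let $T,|\Pi|\ge2$. Under Assumptions 1 and 2, for every $\pi\in\Pi$,*
$$\mathbb E\sum_{t=1}^T\langle w^\star_{\pi(x_t)}-w^\star_{a_t},\bar u_t\rangle\le\sqrt{2T\log|\Pi|}+66(1+\kappa_n)\sqrt{KT\log(14KT)}.$$

EXP4 (Auer et al., 2002), which ignores follow-ups, guarantees $O(\sqrt{KT\log|\Pi|})$ for bounded rewards. In Theorem 2 the costs of $K$ and $\log|\Pi|$ add rather than multiply.

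### 6.3 Generalization to Feature Mappings

All the upper bounds in terms of $\kappa_n$ hold when $u_t=\psi(x_t,z_t)$ takes values in a separable Hilbert space. Then $\bar u_t$ is a conditional mean embedding, and forecasts are forecasts of $\bar u_t$. Here is one consequence.

**Corollary 2.** *Let each $f_a$ lie in the unit ball of a separable reproducing kernel Hilbert space whose kernel is bounded by $1/2$. Suppose that*
$$\mathbb E[r_t-f_{a_t}(z_t)\mid\mathcal F_t]=0\quad\text{and}\quad\mathbb E[r_t^2\mid\mathcal F_t]\le1/2.$$
*Suppose also that the law of $z_t$ given $\mathcal F_t$ is a mixture of $k$ fixed unknown distributions, with weights that are arbitrary functions of $x_t$. Then the expected regret against each policy in $\Pi$ is at most $\sqrt{2T\log|\Pi|}+\widetilde O(k\sqrt{KT})$.*

So with $k$ latent user types, a confounded nonparametric reward is learned at a parametric regret rate. The smoothness of the kernel and the dimension of $z$ play no role.

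## 7 Conclusions and Limitations

**Conclusions.** Follow-ups keep their value for regret minimization when they are confounded with the reward. The learner does not have to identify the reward model. It only has to refute the parameters it acts on, and those parameters supply the instruments for doing so.

**Limitations.** The lower bound of order $k\sqrt{KT}$ uses large menus. With one shared, oblivious context and known $\phi^\star$, the method of Chu et al. (2011) gives $\widetilde O(\sqrt{kKT})$. We do not know whether that rate can be combined with unamplified forecast errors. Independence of $d_u$ is relative to the Euclidean normalization in Assumption 2. The algorithm of Theorem 2 takes time linear in $|\Pi|$. The constants are not optimized, and we report no experiments.

## Appendix A: Missing Proofs

### A.1 The Self-Instrumented Potential Lemma

**Proof of Lemma 1.** Put $B=4\sqrt{n\ell}$, so that $\gamma B=1/4$. The vector $v_t=G_{t-1}b_t$ is $\mathcal F_t$-measurable, and $\|v_t\|\le2$. Since $G_t=G_{t-1}+\gamma v_t\tilde y_t^\top$,
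$$G_m=I+N_m+\gamma\sum_{t\le m}v_t\bar y_t^\top,\qquad N_m=\gamma\sum_{t\le m}v_t(\tilde y_t-\bar y_t)^\top.\tag{2}$$

*Step 1: the good event.* Apply Lemma 4 (Appendix B) to the three contractions
$$y\mapsto v_ty^\top/2,\qquad y\mapsto\langle v_t,y\rangle/2,\qquad y\mapsto\langle b_t,y\rangle,$$
using the Frobenius norm for the first. With probability at least $1-6e^{-\ell}$,
$$\max_{m\le n}\|N_m\|_F\le\frac12,\qquad|\operatorname{tr}N_n|\le\frac12,\qquad\Big|\sum_t\langle b_t,\tilde y_t-\bar y_t\rangle\Big|\le B.\tag{3}$$

Next, $Z_t=\|\tilde y_t\|^2/\tau^2$ lies in $[0,1]$ and has conditional mean at most $\ell/n$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(\sum_tZ_t)\le e^{2\ell}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_t\|\tilde y_t\|^2\le3\ell\tau^2=3n.\tag{4}$$
Assume (3) and (4). The rest of the proof is deterministic.

*Step 2: part (a).* If $b$ is orthogonal to $\bar y_1,\dots,\bar y_m$, then (2) gives $G_mb=b+N_mb$. By (3), its norm is at most $3/2$.

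*Step 3: a lower bound on the determinant.* Put $s_t=\gamma\langle b_t,\tilde y_t\rangle$. Then $|s_t|\le\gamma\tau\le1/16$, and $\det G_n=\prod_t(1+s_t)>0$. By (4), $\sum_ts_t^2\le3n\gamma^2\le1/8$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and then (3),
$$\log\det G_n\ge\sum_ts_t-\frac18\ge\gamma\sum_t\langle b_t,\bar y_t\rangle-\frac38.\tag{5}$$

*Step 4: an upper bound on the determinant.* Write $N=N_n$. Let $V$ and $Y$ be the $D\times n$ matrices with columns $v_t$ and $\bar y_t$. By (3), $I+N$ has an inverse of operator norm at most 2. Put $P=\gamma(I+N)^{-1}V$. Then
$$G_n=(I+N)(I+PY^\top),\qquad\|P\|_F^2\le16\gamma^2n\le1.$$

Every positive definite $A$ satisfies $\log\det A\le\operatorname{tr}(A-I)$. Taking $A=(I+N)^\top(I+N)$ gives
$$\log|\det(I+N)|\le\operatorname{tr}N+\tfrac12\|N\|_F^2\le\tfrac58.$$

Fix $\lambda>0$ and consider the block matrices $S=[\,I,\ \sqrt\lambda P\,]$ and $Q=[\,I,\ Y/\sqrt\lambda\,]$. They satisfy $SQ^\top=I+PY^\top$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det(SQ^\top)^2\le\det(SS^\top)\det(QQ^\top)$. Hence
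$$\begin{aligned}2\log|\det(I+PY^\top)|&\le\log\det(I+\lambda PP^\top)+\log\det(I+YY^\top/\lambda)\\&\le\lambda+\log\det(I+YY^\top/\lambda).\end{aligned}$$
Taking the infimum over $\lambda$ yields
$$\log\det G_n\le\tfrac58+\tfrac12\kappa(\bar y_1,\dots,\bar y_n).\tag{6}$$

Together, (5) and (6) give $\gamma\sum_t\langle b_t,\bar y_t\rangle\le1+\frac12\kappa(\bar y_1,\dots,\bar y_n)$. This is (b). ∎

### A.2 The Regret Analysis

**Proof of Lemma 2.** Call the pulls of one arm between consecutive resets a *block*. There are at most $K+T/n\le2K$ nonempty blocks. Number them in order of their first pull. Pulls made after the learner stops updating belong to no block.

Fix $j\le2K$. Let $t_i$ be the time of the $i$-th pull of block $j$, or $T+1$ if there is none. The arm $a_t$ is $\mathcal F_t$-measurable, so each $t_i$ is a stopping time. Use zero vectors for the observation and the candidate at time $T+1$. Then $y_{t_i}$ and $b(w_{t_i})$, for $i\le n$, satisfy the hypotheses of Lemma 1 with the filtration $(\mathcal F_{t_i})$. By a union bound, its conclusions hold for all blocks with probability at least $1-14Ke^{-\ell}=1-\delta$.

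Assumption 1 gives, for every $w$,
$$\langle b(w),\bar y_t\rangle=\langle w-w^\star_{a_t},\bar u_t\rangle/\sqrt2.\tag{7}$$
So $b(w_a^\star)$ is orthogonal to every $\bar y_t$ in a block of arm $a$. By Lemma 1(a), each update keeps $w_a^\star$ in its set, and so does each reset. In particular, no set becomes empty.

Within a block of arm $a$ we have $\bar y_t=J\bar u_t$, where $Ju=(u,-\langle w_a^\star,u\rangle)$ and $J^\top J\preceq2I$. Let $Y$ and $U$ have the block's $\bar y_t$ and $\bar u_t$ as columns. Then $Y^\top Y\preceq2U^\top U$. By Sylvester's determinant identity,
$$\det\big(I+YY^\top/(2\lambda)\big)\le\det\big(I+UU^\top/\lambda\big).$$
So the value of $\kappa$ on the block's $\bar y_t$ is at most $2\kappa_n$. By (7) and Lemma 1(b), the block contributes at most $16\sqrt2\,(1+\kappa_n)\sqrt{n\ell}$ to the sum. There are at most $2K$ blocks and $n\le2T/K$, so the total is at most $\Gamma$. ∎

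**Proof of Theorem 1.** Work on the event of Lemma 2. For every arm $a$,
$$\langle w_a^\star,\bar u_t\rangle\le\langle w_a^\star,\hat u_t\rangle+e_t\le\langle w_t,\hat u_t\rangle+e_t\le\langle w_t,\bar u_t\rangle+2e_t.$$
The middle inequality uses $w_a^\star\in\mathcal C_{t,a}$ and step 2. Subtract $\langle w^\star_{a_t},\bar u_t\rangle$, maximize over $a$, and sum over $t$. Lemma 2 and (1) finish the proof. ∎

**Proof of Corollary 1.** Assumption 2 implies $\|x_t\|\le1$. By Hölder's inequality and the elliptical potential lemma,
$$\sum_te_t\le CT^{1-\alpha}\Big(\sum_t\|x_t\|^2_{X_{t-1}^{-1}}\Big)^\alpha\le CT^{1-\alpha}\big(2d_x\log(1+T)\big)^\alpha.$$
Now apply Theorem 1. ∎

### A.3 The Generalizations

**Proof of Proposition 1.** Work on the event of Lemma 2. The mean reward of any pair $(a,x)\in D_t$ is at most
$$\langle w_a^\star,(x,\hat\phi_{t,a}(x))\rangle+\varepsilon_t(a,x).$$
This is at most the value maximized in step 2, which in turn is at most $\langle w_t,\bar u_t\rangle+2\varepsilon_t(a_t,x_t)$. Conclude as in Theorem 1. ∎

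**Proof of Proposition 2.**

(a) Take $z=0$ and reward noise $\mathcal N(0,1/3)$. Use $K$ phases of length $m=\lfloor T/K\rfloor\ge k^2$. In phase $a$, offer all pairs $(a,x)$ with $x\in\mathbb R^k$ and $\|x\|\le1/\sqrt3$. Assumption 2 holds.

Once the parameters of the earlier phases are fixed, the learner acts in phase $a$ as a randomized policy for a fresh linear bandit. Lemma 5, rescaled, gives a parameter $\theta_a^\star$ on which that phase costs $\Omega(k\sqrt m)$. Summing over the phases gives the claim.

(b) Let $x_t=t/(2T)$, and let $z_t=\phi^\star(x_t)=\pm\varepsilon$ with independent fair signs. Take $\theta_a^\star=0$, $\beta_1^\star=1$, $\beta_2^\star=-1$, noiseless rewards and zero forecasts. In each round the learner loses $2\varepsilon$ with probability $1/2$. So some choice of signs gives $\mathbb ER_T\ge\varepsilon T$.

(c) There are unit vectors $f_1,\dots,f_{2T}\in\mathbb R^{d_z}$ with
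$$|\langle f_i,f_j\rangle|\le2\sqrt{\log(2T)/d_z}\qquad(i\ne j).$$
Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Take $K=1$ and the fixed menu $x^{(i)}=i/(4T)$ for $i\le2T$, with forecasts $f_i/2$. For a uniformly random index $j$, set $\theta^\star=0$, $\beta^\star=f_j$, and
$$\phi^\star(x^{(j)})=f_j/2,\qquad\phi^\star(x^{(i)})=\big(f_i-\langle f_i,f_j\rangle f_j\big)/2\quad(i\ne j).$$
Use no noise. The forecast errors are as claimed, and the forecasts do not depend on $j$. Item $j$ pays $1/2$ and every other item pays 0. A learner that does not see $z_t$ never plays $j$ with probability at least $1/2$, and it then loses $T/2$. ∎

**Proof of Theorem 2.** Let $I_t$ indicate that $w_a^\star\in\mathcal C_{s,a}$ for all $a$ and all $s\le t$. This sequence is nonincreasing, and $I_t$ is determined before $\pi_t$ is drawn. When $I_t=1$, split the regret of round $t$ as
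$$\langle w^\star_{\pi(x_t)}-w_t^\pi,\bar u_t\rangle+\langle w_t^\pi-w_t,\bar u_t\rangle+\langle w_t-w^\star_{a_t},\bar u_t\rangle.\tag{8}$$

*First term.* We use the analysis of online gradient ascent (Zinkevich, 2003). Let $a=\pi(x_t)$. Projection onto a closed convex set containing $w_a^\star$ does not increase the distance to $w_a^\star$. So round $t$ increases $\|q_a^\pi-w_a^\star\|^2$ by at most
$$-2\eta_1\langle w_a^\star-w_t^\pi,u_t\rangle+\eta_1^2\|u_t\|^2.$$
Initially $\sum_a\|q_a^\pi-w_a^\star\|^2\le K$. Telescoping gives
$$\sum_tI_t\langle w^\star_{\pi(x_t)}-w_t^\pi,u_t\rangle\le\frac K{2\eta_1}+\frac{\eta_1}2\sum_t\|u_t\|^2.$$
The coefficient of $u_t$ on the left is $\mathcal F_t$-measurable, so in expectation we may replace $u_t$ by $\bar u_t$ there. The first term therefore contributes at most $\sqrt{KT}$.

*Second term.* Put $\bar w_t=\sum_{\pi'}p_t(\pi')w_t^{\pi'}$. The vector $\bar u_t$ does not depend on the draw of $\pi_t$. Hence
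$$\mathbb E\big[I_t\langle w_t^\pi-w_t,\bar u_t\rangle\big]=\mathbb E\big[I_t\langle w_t^\pi-\bar w_t,\bar u_t\rangle\big]=\mathbb E\big[I_t\langle w_t^\pi-\bar w_t,u_t\rangle\big].$$
All the payoffs $\langle w_t^{\pi'},u_t\rangle$ lie in $[-\|u_t\|,\|u_t\|]$. By Hoeffding's lemma,
$$\log\sum_{\pi'}p_t(\pi')e^{\eta_2\langle w_t^{\pi'},u_t\rangle}\le\eta_2\langle\bar w_t,u_t\rangle+\frac{\eta_2^2}2\|u_t\|^2.$$
Summed over the rounds with $I_t=1$, the left side telescopes to at least $\eta_2\sum_tI_t\langle w_t^\pi,u_t\rangle-\log|\Pi|$. So the second term contributes at most
$$\frac{\log|\Pi|}{\eta_2}+\frac{\eta_2T}2=\sqrt{2T\log|\Pi|}.$$

*Third term and remaining rounds.* On the event of Lemma 2, every $I_t$ equals 1 and the third terms in (8) sum to at most $\Gamma$. Off this event, each round contributes at most 2, either through its third term or through its whole regret when $I_t=0$. The expected total is at most $\Gamma+2T\delta=\Gamma+2$.

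Finally, $\sqrt{KT}+2\le2\sqrt{KT\log(14KT)}$, which gives the stated constant. ∎

**Hilbert spaces and proof of Corollary 2.** Step 1 of Appendix A.1 holds in a separable Hilbert space, with the Hilbert–Schmidt norm in place of the Frobenius norm. Steps 2–4 are pathwise.

For Steps 3 and 4, restrict all operators to the finite-dimensional span of the $b_t$, $y_t$ and $\bar y_t$. By induction this span contains every $v_t$. So it is invariant under $G_t$ and $N_t$, and the restriction does not change the trace or norm of $N_t$. Thus Lemma 1 holds, and the later proofs are unchanged.

For the corollary, let $\psi$ be the canonical feature map of the kernel. Take $u_t=\psi(z_t)$ and $w_a^\star=f_a$. Then Assumptions 1 and 2 hold, and $\bar u_t$ depends only on $x_t$. Each $\bar u_t$ lies in the span of the mean embeddings of the $k$ mixture components. Apply Theorem 2 and (1). ∎

## Appendix B: Technical Lemmas

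**Lemma 3 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** *Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|\xi_t\|\le c$ and the conditional expectations of $\|\xi_t\|^2$ sum to at most $\nu$. Then for every $s>0$,*
$$\mathbb P\Big(\max_{m\le n}\Big\|\sum_{t\le m}\xi_t\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\nu+2cs/3}\Big).$$

The next lemma is the usual truncation argument for heavy tails (cf. Bubeck et al., 2013).

**Lemma 4.** *In the setting of Lemma 1, let $A_t$ be $\mathcal F_t$-measurable linear maps of norm at most 1 into a separable Hilbert space. With probability at least $1-2e^{-\ell}$,*
$$\max_{m\le n}\Big\|\sum_{t\le m}A_t(\tilde y_t-\bar y_t)\Big\|\le4\sqrt{n\ell}.$$

*Proof.* The truncation bias satisfies
$$\|\mathbb E[\tilde y_t\mid\mathcal F_t]-\bar y_t\|\le\mathbb E\big[\|y_t\|\mathbf 1\{\|y_t\|>\tau\}\mid\mathcal F_t\big]\le1/\tau.$$
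The biases sum to at most $n/\tau=\sqrt{n\ell}$. Apply Lemma 3 to $\xi_t=A_t(\tilde y_t-\mathbb E[\tilde y_t\mid\mathcal F_t])$, with $c=2\tau$, $\nu=n$ and $s=3\sqrt{n\ell}$. The exponent is $9n\ell/(2n+4n)\ge\ell$. ∎

**Lemma 5 (Lattimore and Szepesvári, 2020, Theorem 24.2).** *There is a universal constant $c>0$ with the following property. Consider the linear bandit on the unit ball of $\mathbb R^k$, with standard Gaussian noise and horizon $m\ge k^2$. For every policy, some parameter of norm at most 1 gives expected regret at least $ck\sqrt m$.*
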